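# Learning a Hidden Copy of a General Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown labeled copy of a known $n$-vertex graph is to be identified, deterministically and non-adaptively, by asking whether sets of vertices contain an edge. Setting aside three explicit families of graphs, we determine, up to polylogarithmic factors, the smallest number of queries required by a graph with a given independence number. In particular, for fixed $\epsilon>0$, every graph outside these families whose independence number is at most $(1-\epsilon)n$ requires $n^{7/4-o(1)}$ queries, and the exponent $7/4$ is best possible. For $1/n\le p\le 1/2$, the number of queries required by the random graph $G(n,p)$ is almost surely $n^2(\sqrt p+1/\sqrt{np})$, up to polylogarithmic factors. We also characterize the graphs with $\Omega(n^2)$ edges that require $\Omega(n^2)$ queries, which settles the dense case of a problem of Alon and Asodi.

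## 1 Introduction

Let $G$ be a graph on $n$ vertices, and suppose that an isomorphic copy of $G$ is hidden on the set $V=\{1,\dots,n\}$. A *query* is a set $F\subseteq V$, and its answer tells whether $F$ spans an edge of the copy. A family of queries *identifies* $G$ if no two distinct copies give the same answers to all its members. Let $q(G)$ be the minimum size of such a family. Asking all pairs shows that $q(G)\le\binom n2$. We write $\alpha(G)$ for the independence number of $G$. Logarithms are in base 2, and $n$ is assumed to be large.

The model comes from genome sequencing, where a query is an experiment that detects whether some two molecules in a pool react [3, 5]. Alon, Beigel, Kasif, Rudich and Sudakov [3] proved that $q(G)=\Theta(n^2)$ if $G$ has bounded degree and a matching of linear size. Alon and Asodi [2] estimated $q(G)$ for stars and for cliques. Under a mild non-degeneracy condition they also proved the general bound $q(G)=\Omega(n^2/\alpha(G)^2)$, which gives $\Omega(n^2/\log^2n)$ for $G(n,\frac12)$. They asked how to estimate $q(G)$ for general graphs, and which graphs have $q(G)=\Theta(n^2)$. Later upper bounds in terms of the number of edges and the maximum degree [1, 7] exceed $\binom n2$ for $G(n,p)$ when $p\ge1/n$. Li, Fresacher and Scarlett [9] study a different problem, in which the hidden graph is random and a small probability of error is allowed. Here the queries must work for every copy.

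Call a graph *exceptional* if it is one of the following:

- **(E1)** a clique together with any number of isolated vertices;
- **(E2)** a disjoint union of two cliques;
- **(E3)** a disjoint union of $K_{a,a'}$ and $K_j$, where $a,a'\ge1$, $a+a'\ge3$ and $j\neq1$ (possibly $j=0$).

These graphs are very special. For example, none of them contains an induced path on four vertices.

Our main result is that every non-exceptional graph with independence number $\alpha$ requires, up to a polylogarithmic factor, at least
$$\Phi(n,\alpha)=\min\left\{(n-\alpha)^2,\ \frac{n^2}{\sqrt\alpha}+\frac{n^2}{(n-\alpha)^{1/4}}\right\}$$
queries. This is best possible, up to such a factor, for every $2\le\alpha\le n-2$. At $\alpha=n/2$, where the bound of [2] is a constant, the correct answer is about $n^{7/4}$.

The extremal examples come mostly from random graphs. For $1/n\le p\le1/2$, we show that almost surely $q(G(n,p))$ is $n^2(\sqrt p+1/\sqrt{np})$, up to a polylogarithmic factor. The exponent is therefore 2 at both ends of this range, and drops to $7/4$ at $p=n^{-1/2}$. Moreover, no non-exceptional graph of the same density with $\alpha\le(1-\epsilon)n$ is easier by more than a polylogarithmic factor. For graphs with $\Omega(n^2)$ edges no logarithms are lost, and we determine exactly when $q(G)=\Theta(n^2)$.

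Our lower bounds start from two ideas of [2]: exchanging two vertices, and neutralizing large queries by a random placement. From [3] we take the idea of covering a family of queries by a matching.

Section 2 deals with dense graphs and sets up the framework for the lower bounds. Section 3 deals with random graphs, and Section 4 with general graphs. Section 5 lists some open problems.

## 2 Dense Graphs

**Theorem 2.1** *Fix $\epsilon>0$, and let $G$ have $n$ vertices and at least $\epsilon n^2$ edges.*

1. *If $G$ is not exceptional, then $q(G)=\Theta(n^2)$.*
2. *If $G$ is of type (E1) or (E2), then $q(G)=O(n\log^2n)$.*
3. *If $G$ is of type (E3), then $\Omega(j^2)\le q(G)\le O(nj+n^{3/2}\log n)$. In particular, $q(G)=\Theta(n^2)$ if and only if $j=\Omega(n)$.*

For two vertices $u,v$, let $S(u,v)$ be the set of other vertices adjacent to exactly one of them. We call $u,v$ *twins* if $S(u,v)=\emptyset$, that is, if exchanging them is an automorphism. This is an equivalence relation, and each class is a clique or an independent set. To keep $G$ apart from the set on which it is hidden, we call the elements of $V$ *points*.

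**Lemma 2.2** *Let $q=q(G)$. There are a set $V'$ of $n-2$ points and a family $\mathcal L$ of at most $q$ nonempty subsets of $V'$, called links, such that*
$$\sum_{L\in\mathcal L}\frac1{|L|}\le\frac{4q}n \tag{1}$$
*and the following holds. Suppose that $u,v$ are not twins, and that the other vertices of $G$ are placed bijectively on $V'$. Then some link is active, meaning that the vertices placed in it include a member of $S(u,v)$, include no common neighbour of $u$ and $v$, and span no edge.*

**Proof:** Take a family of $q$ queries that identifies $G$, and give each point $x$ the weight $\sum_{F\ni x}1/|F|$. The two lightest points $x,y$ have total weight at most $2q/n$. Let $V'=V\setminus\{x,y\}$. The links are the nonempty sets $F\cap V'$, where $F$ is a query containing exactly one of $x,y$. Each link has at least half the size of its query, so (1) holds.

A placement can be completed by putting $u,v$ on $x,y$ in either order, and the two copies obtained are distinct. A query containing both or neither of $x,y$ induces isomorphic graphs in them. A query containing exactly one of $x,y$ and no member of $S(u,v)$ induces the same graph in both. If its link contains an edge or a common neighbour, then both answers are positive. Hence a query that separates the two copies has an active link. □

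**Lemma 2.3** *Let $u,v$ be vertices that are not twins, let $S=S(u,v)$, and let $b\ge1$. Suppose that $G-S-\{u,v\}$ contains either*

*(i) $b$ vertices, each of which is a common neighbour of $u,v$ or is adjacent to all of $S$, or*

*(ii) a copy of $K_{b,b}$, not necessarily induced.*

*Then $q(G)>b^2/128$.*

**Proof:** Suppose that $q\le b^2/128$, and put $\rho=b/(4n)$. Independently for each point of $V'$, colour it red with probability $\rho$, blue with probability $\rho$, and otherwise leave it uncoloured. Since $(1-\rho)^{|L|}\le1/(\rho|L|)$, the expected number of links that miss a colour is at most $32q/b$.

Go through these links one at a time. If the current link has two uncoloured points, colour one red and one blue. Otherwise colour its uncoloured point, if there is one. The expected number of coloured points is at most $b/2+64q/b\le b$. So there is a colouring of at most $b$ points in which every link has both colours or is entirely coloured.

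In case (i), put vertices of the given kind on all coloured points. Each link receives one of them and so is not active. In case (ii), fill the red points from one side of $K_{b,b}$ and the blue points from the other. Each link then spans an edge or has no room for a member of $S$. In both cases, any completion of the placement contradicts Lemma 2.2. □

**Proposition 2.4** *If $G$ is not exceptional and has a subgraph with $k$ vertices and at least $\epsilon k^2$ edges, then $q(G)=\Omega(\epsilon^4k^2)$, with an absolute implied constant.*

**Proof:** Let $b=\lfloor\epsilon^2k/5\rfloor$. Since $q(G)\ge1$, we may assume that $b\ge2$. By Lemma 2.3 we may also assume:

$(*)$ any two vertices with $b$ common neighbours are twins.

The given subgraph has a subgraph of minimum degree at least $\epsilon k$. Let $Y$ be its vertex set, and let $h=\lceil2/\epsilon\rceil$. By inclusion–exclusion, among any $h$ vertices of $Y$ there are two with at least $k/\binom h2\ge b$ common neighbours. So $Y$ meets fewer than $2/\epsilon$ twin classes. Hence $G$ has a twin class $A$ with $|A|\ge\epsilon^2k/2\ge2b$, whose vertices have degree at least $\epsilon k\ge 2b$.

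Suppose that $A$ is a clique. A vertex outside $A$ with a neighbour in $A$ is adjacent to all of $A$, contrary to $(*)$. Thus $A$ is a component. As $G$ is not of type (E1) or (E2), some two vertices outside $A$ are not twins, and Lemma 2.3(ii) applies to them.

Suppose now that $A$ is independent, and let $B$ be its neighbourhood. By $(*)$, the vertices of $B$ are twins of each other. If $B$ were a clique, $(*)$ would make them twins of the vertices of $A$. So $B$ is independent. A vertex with a neighbour in $B$ is adjacent to all of $B$, and so lies in $A$ by $(*)$. Thus $A\cup B$ is a complete bipartite component.

If some two vertices outside this component are not twins, Lemma 2.3(ii) applies again. Otherwise, since $G$ is not of type (E3), it has an isolated vertex $v$. For $u\in A$ we have $S(u,v)=B$, and Lemma 2.3(i) applies with the vertices of $A\setminus\{u\}$. □

**Proof of Theorem 2.1:** Part 1 follows from Proposition 2.4. In part 2, type (E1) is covered by the $O(n\log^2 n)$ bound for hidden cliques [2, Theorem 3.1]. For type (E2), the pairs containing one fixed point suffice.

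For part 3, let $A,B$ be the sides of the bipartite component and let $W$ be the clique. The lower bound follows from Lemma 2.3(ii) with $u\in A$, $v\in B$ and $b=\lfloor j/2\rfloor$. For the upper bound we may assume that $a,a'\ge j$, since otherwise the number of edges forces $j=\Omega(n)$.

Ask all pairs that meet a fixed set of $j+1$ points. One of these points has degree at least $j$, and its neighbourhood is one of the two sides, say $B$. It remains to find $W$ when $j\ge2$. Split $V$ into $O(\sqrt n)$ blocks of size at most $\sqrt n$, and ask all pairs inside blocks. Label the points of each block $U$ by distinct nonzero binary strings of length $O(\log n)$, and let $U_i$ be the set of points whose $i$th bit is 1. Ask $U_i\cup\{y\}$ for all $i$ and all $y\notin U$.

If $U$ meets $B$ or spans an edge, the pairs inside $U$ reveal $U\cap W$. Otherwise $|U\cap W|\le1$. In this case, for $y\notin U\cup B$, the answers to the queries $U_i\cup\{y\}$ are all negative unless $y\in W$ and $U\cap W=\{w\}$, and then they spell the label of $w$. If $w$ exists then so does such a $y$, because $j\ge 2$. □

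## 3 Random Graphs

**Theorem 3.1** *Let $1/n\le p\le1/2$ and $G=G(n,p)$. Then almost surely*
$$\Omega\left(\frac{n^2}{\log^{120}n}\Big(\sqrt p+\frac1{\sqrt{np}}\Big)\right)\le q(G)\le O\left(n^2\log^{3/2}n\,\Big(\sqrt p+\frac1{\sqrt{np}}\Big)\right).$$
*If $p$ is constant, then almost surely $q(G)=\Theta(n^2)$.*

By standard estimates, almost surely $G$ has average degree $(1+o(1))np$, satisfies $\alpha(G)\le0.95n$, and contains an induced path on four vertices. The last assertion therefore follows from Theorem 2.1, and the lower bound is a special case of Theorem 4.2 below. In this section we prove the upper bound.

Queries consisting of an independent set and one more vertex are common in adaptive algorithms [1, 4]. We do not know any independent set in advance. Instead we use random subsets of small fixed blocks. A copy of $G$ can look in relatively few ways on a block, and this makes a union bound possible.

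**Proposition 3.2** *Let $m$ be an integer and let $1\le t\le m\le n$. Suppose that*

*(i) every set of at most $2m$ vertices of $G$ spans at most $m^2/(10t^2)$ edges, and*

*(ii) for any two distinct copies $G_1,G_2$ of $G$, there is a point $x$ whose neighbourhoods in them satisfy $|N_1(x)\setminus N_2(x)|\ge m$ and $|N_1(x)\cap N_2(x)|\le m/(10t)$.*

*Then $q(G)=O(nm+n^2\log n/t)$.*

**Proof:** Split $V$ into $\lceil n/m\rceil$ blocks of size at most $m$, and ask all pairs inside blocks. For each block $U$ and each $y\notin U$, repeat the following $\lceil10\log n\rceil$ times, independently. Colour $U$ at random with $\lceil m/t\rceil$ colours, and ask $I\cup\{y\}$ for every colour class $I$. The number of queries is as claimed.

Let $G_1,G_2$ be distinct copies that agree inside every block. Take $x$ as in (ii), let $U$ be its block, and choose a set $Y\subseteq N_1(x)\setminus N_2(x)$ of size $m$. Then $Y\cap U=\emptyset$, and $x$ has at most $m/(10t)$ neighbours in $U$. By (i), at least $m/2$ points $y\in Y$ have at most $m/(5t^2)$ neighbours in $U$ in the graph $G_2$.

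Consider such a $y$ and one of its colourings of $U$, and let $I$ be the class of $x$. The query $I\cup\{y\}$ contains the edge $xy$ of $G_1$. Count separately the edges at $x$, the edges inside $U\setminus\{x\}$, and the edges at $y$. The probability that the query contains an edge of $G_2$ is then at most
$$\frac m{10t}\cdot\frac tm+\frac{m^2}{10t^2}\cdot\frac{t^2}{m^2}+\frac m{5t^2}\cdot\frac tm<\frac12 .$$
So the probability that all these queries contain an edge of $G_2$ is at most $n^{-5m}$.

This event is determined by $x$, $Y$ and $G_2[U\cup Y]$. There are at most $n\cdot n^m\cdot n^{2m}$ such triples, since the induced graph is specified by naming the vertex of $G$ at each of its points. Thus with positive probability the queries identify $G$. □

Condition (ii) is a strong form of asymmetry, of the kind studied for random graphs by Kim, Sudakov and Vu [8]. We verify it directly, allowing isolated vertices for later use.

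**Proposition 3.3** *Let $G$ consist of $G(k,p)$ and $n-k$ isolated vertices. With probability $1-O(k^{-3})$,*
$$q(G)=O\left(n^2\log^{3/2}n\,\Big(\sqrt p+\frac1{\sqrt{kp}}\Big)\right).$$

**Proof:** Put $d=kp$, $m=\lfloor d/4\rfloor$ and $t=c\min\{p^{-1/2},(d/\log k)^{1/2}\}$, where $c>0$ is a small constant. If $t<1$, the trivial bound suffices. Otherwise $d\ge c^{-2}\log k$, so with the required probability all degrees in $G(k,p)$ are at least $d/2$. Since $nm\le n^2\sqrt p$, it is enough to check the conditions of Proposition 3.2. We use Chernoff's bound in the form $\Pr(X\ge R)\le2^{-R}$ for $R\ge6E[X]$.

A fixed set of $2m$ vertices of $G(k,p)$ spans more than $12m^2p+3m\log k$ edges with probability at most $k^{-3m}$. A union bound gives (i), provided $c$ is small.

For (ii), we may take $G_1=G$ and $G_2=\pi(G)$ for a permutation $\pi$. If $\pi$ does not preserve the vertex set of $G(k,p)$, some vertex $x$ of $G(k,p)$ is isolated in $G_2$, and this $x$ is as required. Otherwise let $M$ be the set of vertices of $G(k,p)$ moved by $\pi$, and let $\mu=|M|\ge2$.

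The permutation $\pi$ acts on the at most $\mu k$ pairs of vertices of $G(k,p)$ that meet $M$, and fixes at most $\mu/2$ of them. Split the remaining pairs into three classes so that $e$ and $\pi^{-1}(e)$ are never in the same class. Within a class, the events that $e$ and $\pi^{-1}(e)$ are both edges are independent, and each has probability $p^2$.

Put $\beta=6(dp+\log k)$. With probability at least $1-3k^{-6\mu}$, at most $3\mu\beta+\mu/2$ common edges of $G_1$ and $G_2$ meet $M$. At most $k^\mu$ permutations of the $k$ vertices move exactly $\mu$ of them, so with probability $1-O(k^{-3})$ this holds for all $\pi$. Some $x\in M$ then has $|N_1(x)\cap N_2(x)|\le7\beta\le m/(10t)$. Its degree is at least $2m$, so (ii) follows. □

## 4 General Graphs

**Theorem 4.1** *Every non-exceptional graph $G$ on $n$ vertices with independence number $\alpha$ satisfies*
$$q(G)=\Omega\big(\Phi(n,\alpha)/\log^{120}n\big).$$
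*Conversely, for every $2\le\alpha\le n-2$ there is such a graph with $q(G)=O(\Phi(n,\alpha)\log^2n)$.*

**Theorem 4.2** *Fix $\epsilon>0$. Every non-exceptional graph $G$ on $n$ vertices with $\alpha(G)\le(1-\epsilon)n$ and average degree $d$ satisfies*
$$q(G)=\Omega\left(\frac{n^2}{\log^{120}n}\Big(\frac1{\sqrt d}+\sqrt{\frac dn}\Big)\right).$$

Table 1 spells out Theorem 4.1.

Table 1: The minimum of $q(G)$ over non-exceptional graphs with independence number $\alpha$, up to polylogarithmic factors.

| Range | Minimum of $q(G)$ |
|---|---|
| $2\le\alpha\le\sqrt n$ | $n^2/\sqrt\alpha$ |
| $\sqrt n\le\alpha\le n/2$ | $n^{7/4}$ |
| $n/2\le\alpha\le n-n^{8/9}$ | $n^2/(n-\alpha)^{1/4}$ |
| $n-n^{8/9}\le\alpha\le n-2$ | $(n-\alpha)^2$ |

Throughout this section $\ell=\lfloor\log n\rfloor+1$ and $\lambda=\ell^{10}$. An event holds *with very high probability* (w.v.h.p.) if it fails with probability $n^{-\omega(1)}$. Both lower bounds will be derived from the next proposition.

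**Proposition 4.3** *Suppose that $G$ has a matching of size $k\ge1$ in which every edge has an endpoint of degree at most $s$, where $s\le k/\lambda$. Let $t\ge n^2/k^2$, and assume one of the following.*

*(a) $t^2\ge s$.*

*(b) For some positive integers $K,\delta$ there is a set $Y$ of at most $4K$ vertices, $K$ of which have at least $\delta$ neighbours in $Y$, and*
$$t^2\ge\max\left\{\frac K\delta,\ \frac{n^2}{kK},\ \frac n\delta\sqrt{\frac sk}\right\}.$$

*Then $q(G)>n^2/(4\lambda^{12}t)$.*

We need three lemmas. A *weighting* assigns nonnegative weights to pairs of points. The *weight of a set* is the total weight of the pairs inside it, and the *load* of a point is the total weight of the pairs containing it. The first lemma is a fractional relative of the covering argument of [3]. Its bound on the loads will let us add many weightings together.

**Lemma 4.4** *Let $\mathcal C$ be a family of nonempty sets of points, possibly with repetitions, such that $\sum_{C\in\mathcal C}|C|^{-2}\le\lambda^{-5}$. Put $g(z)=\sum_{C\ni z}1/|C|$. Then there is a weighting in which every $C\in\mathcal C$ has weight at least $\lambda$, and every point $z$ has load at most $\min\{4\lambda g(z),4\ell/\lambda\}$.*

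**Proof:** Fix a power of two $\rho$, and consider the sets with $\rho\le|C|<2\rho$. There are at most $4\rho^2/\lambda^5$ of them, so $\rho$ is large if there are any. Let $g_\rho$ be their contribution to $g$, and let $Z=\{z:g_\rho(z)\ge\lambda^{-2}\}$. The sum of $g_\rho$ over all points is the number of these sets, so $|Z|\le4\rho^2/\lambda^3$.

Give each pair inside $Z$ the weight $4/(\lambda|Z|)$. A set with at least $\rho/2$ points in $Z$ gets weight at least $(\rho^2/10)\cdot4/(\lambda|Z|)\ge\lambda$. For every other set $C$, spread a weight of $\lambda$ evenly over the pairs inside $C\setminus Z$. This adds at most $4\lambda/|C|$ to the load of each point of $C\setminus Z$.

Both inside and outside $Z$, the resulting load is at most $\min\{4\lambda g_\rho(z),4/\lambda\}$. Summing over the at most $\ell$ values of $\rho$ completes the proof. □

**Lemma 4.5** *Suppose that all loads of a weighting are at most 1. For any family of at most $n^3$ sets, each of weight at least $\lambda$, there is a collection of disjoint pairs such that each set contains one of them.*

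**Proof:** Select each pair independently, with probability equal to its weight. W.v.h.p. the resulting graph has maximum degree at most $\ell$, and each set spans at least $\lambda/2$ of its edges. Fix such a graph. Mark each edge independently with probability $1/(4\ell)$, and keep the marked edges that meet no other marked edge.

An edge is kept with probability at least $1/(8\ell)$, and this event depends only on the marks of the at most $2\ell$ edges that meet it. In each set we can greedily choose at least $\lambda/(8\ell^2)$ edges for which these collections of marks are disjoint. So the set contains no kept edge with probability at most $\exp(-\lambda/(64\ell^3))$, and a union bound applies. □

**Lemma 4.6** *Let $J$ be a graph with $e$ edges and maximum degree at most $\Delta$. If each vertex is picked independently with probability $p$, the probability that no edge is picked is at most $\exp(-\frac16\min\{ep^2,ep/\Delta\})$.*

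*If $J$ is bipartite, and the vertices of side $i$ have degree at most $\Delta_i$ and are picked with probability $p_i$, this probability is at most $\exp(-\frac16\min\{ep_1p_2,\,ep_1/\Delta_1,\,ep_2/\Delta_2\})$.*

**Proof:** Janson's inequality [6, Theorem 2.14] bounds the probability by $\exp(-\mu^2/(2\bar\Delta))$. Here $\mu$ is the expected number of picked edges, and $\bar\Delta$ is the expected number of ordered pairs of equal or intersecting picked edges. In the first case $\bar\Delta\le\mu(1+2\Delta p)$, and in the second $\bar\Delta\le\mu(1+\Delta_1p_2+\Delta_2p_1)$. □

**Proof of Proposition 4.3:** Put $T=\lambda^{12}t$, and suppose that $q(G)\le n^2/(4T)$. Take $V'$ and $\mathcal L$ from Lemma 2.2. We will find two vertices $u,v$ that are not twins, and a placement in which every link that contains a member of $S(u,v)$ spans an edge. This contradicts that lemma.

A *scale* is one of the $\ell$ powers of two $r\le n$. A link has scale $r$ if $r\le|L|<2r$. By (1), there are at most $2rn/T$ links of scale $r$.

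*Step 1: choosing $u$ and $v$.* Call a scale $r$ *blocked* if $G$ has a subgraph $J$ with
$$e(J)\ge\lambda\frac nr\left(\frac nr+\Delta(J)\right), \tag{2}$$
and *open* otherwise. A subgraph $J_0$ that satisfies (2) for the smallest blocked scale does so for all blocked scales. Since $e(J)\le n\Delta(J)/2$, every blocked scale is at least $\lambda$.

Let $r$ be open, and put $h=\lceil6\lambda n/r\rceil$. Fewer than $h$ vertices have degree at least $h$. Otherwise, taking $h$ edges at each of $h$ such vertices would give a subgraph with at least $h^2/2$ edges and maximum degree at most $2h$, and this satisfies (2). Call a vertex *$r$-light* if its degree is at most $100\lambda n/r$. As (2) fails, the $r$-light vertices span at most $101\lambda^2n^2/r^2$ edges.

In case (b) we also define a bipartite subgraph $J_1$. For each of the $K$ given vertices choose $\delta$ neighbours in $Y$. Some partition of $Y$ into a left and a right part has at least $K\delta/4$ of these choices going from left to right. They form a bipartite graph. Group its right vertices by degree, according to powers of two, and keep the group $X$ with the most edges. We obtain a graph $J_1$ with sides $A,X$ such that
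$$|A|\le K,\qquad e(J_1)\ge\frac{K\delta}{4\ell},\qquad\frac\delta{4\ell}\le|X|\le4K. \tag{3}$$
Its degrees are at most $\delta$ in $A$, and at most $2e(J_1)/|X|$ in $X$. If $J_0$ or $J_1$ has not been defined, let it be the given matching.

Let $B$ consist of one endpoint of degree at most $s$ from each edge of the matching. Choose $u,v\in B$ uniformly and independently. A vertex of $B$ is adjacent to the partners of all members of its twin class in $B$, so there are at most $s$ such members. Hence $u,v$ are equal or twins with probability at most $1/\lambda$.

For an open scale $r$, the probability that $u$ has degree at least $h$ is zero if $h>s$, and is at most $s/k\le1/\lambda$ otherwise. By Markov's inequality, the probability that $u$ is $r$-light and has more than $\lambda^3n^2/(2kr^2)$ $r$-light neighbours is at most $404/\lambda$. The same holds for $v$. So with probability $1-o(1)$ none of these events occurs, at any open scale.

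Write $S=S(u,v)$ and $G'=G-S-\{u,v\}$. Given any set of at most four vertices, $u$ and $v$ have the same neighbours in it with probability at least $1/16$. So any two edges both lie in $G'$ with probability at least $1/16-8/k\ge1/20$. If $\phi_i$ is the fraction of the edges of $J_i$ that lie in $G'$, then $E[\phi_0\phi_1]\ge1/20$. Hence $\phi_0,\phi_1\ge1/40$ with probability at least $1/40$.

We can therefore fix distinct vertices $u,v$, not twins, with the following properties.

- $|S|\le2s$. The graph $G'$ contains at least $k/2$ edges of the matching, and at least a $1/40$ fraction of the edges of each of $J_0,J_1$.
- For each open $r$, the set $S_r$ of $r$-light vertices of $S$ has size at most
$$s_r:=\min\left\{2s,\ \frac{\lambda^3n^2}{kr^2}\right\}.$$
- For each open $r$, every vertex of $S\setminus S_r$ has at least $\lambda n/r$ neighbours in $G'$. This holds because $|S|\le12\lambda n/r$.

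Since $t\ge n^2/k^2$, we also have
$$s_rr^2/T\le k/\lambda^9. \tag{4}$$

*Step 2: sorting the links.* Let $r$ be open, and let $f_r(z)$ be the number of links of scale $r$ that contain $z$. Then $\sum_zf_r(z)\le4r^2n/T$. Define
$$U_r=\Big\{z:f_r(z)\ge\frac n{\lambda^2s_r}\Big\},\qquad Z_r=\Big\{z:f_r(z)\ge\frac{nT}{\lambda^{17}s_r}\Big\}.$$
Using (4) for the first set, we get
$$|U_r|\le\frac n\lambda,\qquad|Z_r|\le\frac{4s_rr^2}{\lambda^7t^2}\le\frac{4n^2}{\lambda^4kt^2}. \tag{5}$$

The vertices of $S$ will be placed outside $U_r$. For a link $L$ of scale $r$, write $L^\circ=L\setminus U_r$. We divide these links into four types, two of which have a *core* $C(L)\subseteq L$.

- Type 1: $|L^\circ|\ge\lambda^7\max\{1,r/T\}$. The core is $L^\circ$.
- Type 2: $L$ is not of type 1, and $r\le T/\lambda^8$. The sets $L^\circ$ of this type and scale cover at most $\lambda^7\cdot2rn/T\le2n/\lambda$ points.

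Every remaining link has $r>T/\lambda^8=\lambda^4t$ and $|L^\circ|\le\lambda^{15}r/T$. Among these links we distinguish:

- Type 3: $|L\setminus Z_r|\ge r/2$. The core is $L\setminus Z_r$.
- Type 4: all others. They satisfy $|L\cap Z_r|>r/2$.

The following two estimates hold, where the sums range over the links of scale $r$ that have a core, and $z$ is any point:
$$\sum_L\frac{|L^\circ|}{|C(L)|^2}\le\frac{2n}{\lambda^7}, \tag{6}$$
$$\sum_{L:\,z\in C(L)}\frac{|L^\circ|}{|C(L)|}\le\frac{3n}{\lambda^2s_r}. \tag{7}$$
In (6), each term is at most $T/(\lambda^7r)$. For type 1 this is immediate. For type 3 the term is at most $4\lambda^{15}/(Tr)$, and $T\ge\lambda^{12}$. In (7), terms of type 1 equal 1 and occur only if $z\notin U_r$. Terms of type 3 are at most $2\lambda^{15}/T$ and occur only if $z\notin Z_r$.

Call a point $y$ *forbidden* if it lies in some $U_r$, or lies in $L^\circ$ for a link of type 2, or satisfies
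$$\sum_{L:\,y\in L^\circ}|C(L)|^{-2}>\lambda^{-6},$$
where the sum is over the links with a core, at all open scales. By (5) and (6), at most $5\ell n/\lambda$ points are forbidden.

*Step 3: placing $S$.* Colour $V'$ with $3\ell$ colours. Consider $V'$ itself, the links, the cores, and the sets $L\cap Z_r$. We require that each of these sets of size at least $\lambda$ has at least a $1/(6\ell)$ fraction of its points in each colour. A random colouring has this property w.v.h.p. Apart from colours 1, 2 and 3, we reserve two colours for each scale.

Place the vertices of $S$ one at a time, each on a uniformly random free point of colour 1 that is not forbidden. There are always at least $n/(7\ell)$ choices.

Suppose that $\sigma\in S$ is placed on $y$. Consider the links $L\ni y$ that have a core and whose scale $r$ satisfies $\sigma\in S_r$. Let $\mathcal C_\sigma$ consist of the colour 2 parts of their cores. As $y$ is not forbidden,
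$$\sum_{C\in\mathcal C_\sigma}|C|^{-2}\le36\ell^2\lambda^{-6}\le\lambda^{-5}.$$
Apply Lemma 4.4 to $\mathcal C_\sigma$, and let $X_\sigma(z)\le4\ell/\lambda$ be the resulting load of $z$. By (7), its expectation, conditioned on all earlier choices, is at most
$$4\lambda\sum_{r:\,\sigma\in S_r}\frac{7\ell}n\cdot6\ell\cdot\frac{3n}{\lambda^2s_r}.$$
Since $|S_r|\le s_r$, these bounds sum over $\sigma$ to $O(\ell^3/\lambda)=o(1)$.

Put $\theta=\lambda/(4\ell)$. The inequality $e^x\le1+2x$ for $0\le x\le1$ gives $E[\exp(\theta\sum_\sigma X_\sigma(z))]\le e^{\theta/2}$. Thus $\sum_\sigma X_\sigma(z)>1$ with probability at most $e^{-\theta/2}$. Moreover, by (4),
$$E\Big[\sum_\sigma|\mathcal C_\sigma|\Big]\le\sum_{r\text{ open}}s_r\cdot\frac{7\ell}n\cdot\frac{4r^2n}T\le\frac{28\ell^2k}{\lambda^9}.$$

So we can fix a placement of $S$ for which the sum of the weightings has all loads at most 1, and $\sum_\sigma|\mathcal C_\sigma|\le k/\lambda$. Apply Lemma 4.5 and keep only one pair for each set. We obtain a collection $P$ of at most $k/\lambda$ disjoint pairs of colour 2, such that every member of every $\mathcal C_\sigma$ contains a pair from $P$.

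*Step 4: placing $G'$.* Give each vertex of $G'$ one of the $3\ell$ colours, independently at random. Until the final completion, a vertex is placed only on a point of its own colour, so the operations below do not conflict.

W.v.h.p. at least $k/\lambda$ edges of the matching have both endpoints of colour 2. Put such edges on the pairs of $P$. Now every link of type 1 or 3 and scale $r$ that contains a vertex of $S_r$ spans an edge.

For the other links we use the following operation. Let $R$ be a set of points of colour $i$, let $Q\subseteq V(G')$, and let $N\ge|R|,|Q|$. To *scatter $Q$ on $R$ with parameter $N$*, extend $Q$ by dummy elements to size $N$, and choose a uniformly random injection from $R$ into the extended set. Whenever a point is mapped to a vertex of colour $i$, place that vertex on it.

Suppose that a link has at least $a$ points in $R$. Their images form a uniformly random subset of a fixed size, at least $a$. A binomial random subset of density $a/(2N)$ has size at most $a$ with probability at least $1/2$. Hence, when bounding the failure probability of an increasing property of the vertices in the link, we may assume that each vertex of $Q$ enters the link independently with probability $a/(6\ell N)$. This costs a factor of 2 for each scattering involved.

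First scatter $V(G')$ on all points of colour 3, with parameter $n$. For a link of scale $r\ge\lambda$, the probability just described is $p=r/(36\ell^2n)$.

- If $r$ is blocked, apply Lemma 4.6 to $J_0\cap G'$. By (2), the exponent is $\Omega(\lambda/\ell^4)$, so w.v.h.p. the link spans an edge.
- If $r$ is open and $\sigma\in S\setminus S_r$, then $r>100\lambda$, and $\sigma$ has at least $\lambda n/r$ neighbours in $G'$. So w.v.h.p. every link of scale $r$ receives a neighbour of $\sigma$.

It remains to handle type 4. Fix a scale $r$ that has such links, and let $R_1,R_2$ be the parts of $Z_r$ in the two colours reserved for $r$. Each of these links has at least $r/(12\ell)$ points in each $R_i$. We scatter disjoint sets $Q_1,Q_2$ on $R_1,R_2$ with parameters $N_1,N_2$. This gives the probabilities $p_i=r/(72\ell^2N_i)$.

In case (a), (5) gives $|Z_r|\le k/2$ and $|Z_r|\le r^2/\lambda$. Let $Q_1,Q_2$ be the two sides of a matching of size $|Z_r|$ in $G'$, and let $N_1=N_2=|Z_r|$. The exponent in Lemma 4.6 is
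$$\Omega\left(\min\Big\{\frac{r^2}{\ell^4|Z_r|},\ \frac r{\ell^2}\Big\}\right)=\Omega(\ell^6).$$

In case (b), (5) gives $|Z_r|\le K$. Bounding the minimum that defines $s_r$ by the geometric mean gives $s_r\le(n/r)\sqrt{2\lambda^3s/k}$, so (5) also gives $|Z_r|\le r\delta/\lambda$. Furthermore, $r>\lambda^4t$ implies $r^2\delta\ge\lambda K$. Take
$$Q_1=A\cap V(G'),\quad Q_2=X\cap V(G'),\quad N_1=K,\quad N_2=\max\{|Z_r|,|X|\}\le4K.$$
By (3) and the degree bounds for $J_1$, the three quantities in Lemma 4.6 for $J_1\cap G'$ are
$$\Omega\Big(\frac{r^2\delta}{\ell^5K}\Big),\qquad\Omega\Big(\frac r{\ell^3}\Big),\qquad\Omega\Big(\frac{r|X|}{\ell^2N_2}\Big)=\Omega\Big(\frac{\min\{r,\lambda/\ell\}}{\ell^2}\Big).$$
Each of them is $\Omega(\ell^5)$. In both cases, w.v.h.p. every link of type 4 spans an edge.

We have used $O(n^3)$ events, each holding w.v.h.p., so we can fix an outcome in which all of them hold. Place the remaining vertices of $G'$ arbitrarily on the free points.

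Suppose that a link of scale $r$ contains $\sigma\in S$. If $r$ is blocked, or if $r$ is open and $\sigma\notin S_r$, the link spans an edge by the first scattering. Otherwise $\sigma\in S_r$. The link is not of type 2, since all points of such a link are forbidden. So it is of type 1, 3 or 4, and again it spans an edge. No link is active, which contradicts Lemma 2.2. □

**Proof of Theorem 4.2:** The graph has a matching of size at least $\epsilon n/2$, and in particular $d\ge\epsilon$. Fewer than $\epsilon n/4$ vertices have degree greater than $s=4d/\epsilon$, so some matching of size $k=\lceil\epsilon n/4\rceil$ avoids them.

If $s>k/\lambda$, then $G$ has $\Omega(n^2/\lambda)$ edges, and Proposition 2.4 gives $q(G)=\Omega(n^2/\lambda^4)$. Otherwise we apply Proposition 4.3, with a large constant $c=c(\epsilon)$.

If $d\le\sqrt n$, then (a) holds with $t=c\sqrt d$. If $d>\sqrt n$, let $Y$ be the vertex set of a subgraph of minimum degree at least $\delta=\lceil d/2\rceil$, and let $K=|Y|$. Since $\delta\le K\le n$, the three quantities in (b) are all $O(n/d)$. So (b) holds with $t=c\sqrt{n/d}$. □

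**Proof of Theorem 4.1:** Put $\tau=n-\alpha$. We first show that
$$q(G)=\Omega\left(\lambda^{-12}\min\{\tau^2,\ n^2/\tau^{1/4}\}\right). \tag{8}$$

Let $M$ be a maximum matching, of size $\nu$, so that $\tau/2\le\nu\le\tau$. Put $k=\lceil\nu/10\rceil$. Let $s$ be the least integer for which some matching of size $k$ has an endpoint of degree at most $s$ in every edge. Call a vertex *low* if its degree is less than $s$, and *high* otherwise. A maximal matching among the edges with a low endpoint has fewer than $k$ edges. Its vertex set $D$ meets all edges with a low endpoint, and $|D|<\nu/5$.

Let $Y$ consist of $V(M)\cup D$ and $\nu$ further high vertices, or all further high vertices if there are fewer than $\nu$. Then $|Y|\le4\nu$. We claim that $\nu$ vertices of $Y$ have at least $s$ neighbours in $Y$. If $\nu$ further vertices were added, they have this property, since all their neighbours lie in $V(M)$. Otherwise $Y$ contains all high vertices. At least $4\nu/5$ edges of $M$ avoid $D$. Their endpoints are high, and the low neighbours of these endpoints lie in $D$. This proves the claim.

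If $s>k/\lambda$, then $Y$ spans at least $\nu s/2\ge|Y|^2/(320\lambda)$ edges, and Proposition 2.4 gives $q(G)=\Omega(\nu^2/\lambda^4)$. Otherwise apply Proposition 4.3 with $t=\max\{n^2/k^2,\nu^{1/4}\}$. If $s\le\sqrt\nu$, then (a) holds. If $s>\sqrt\nu$, then (b) holds with $K=\nu$ and $\delta=s$, because
$$\frac\nu s\le\sqrt\nu\le t^2,\qquad\frac{n^2}{k\nu}\le t\le t^2,\qquad\frac ns\sqrt{\frac sk}=\frac nk\sqrt{\frac ks}\le t\,\nu^{1/4}\le t^2 .$$
This proves (8).

If $\alpha>n/2$, then $n^2/\sqrt\alpha=O(n^2/\tau^{1/4})$, so (8) is the required lower bound. If $\alpha\le n/2$, Turán's theorem shows that the average degree is at least $n/\alpha-1\ge n/(2\alpha)$. Theorem 4.2 then gives $q(G)=\Omega(\lambda^{-12}n^2/\sqrt\alpha)$, which together with (8) completes the lower bound.

We turn to the upper bound. If $\alpha<8\log n$, take a complete multipartite graph whose largest part has size $\alpha$, and ask all pairs.

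If $\tau<n^{8/9}$, take a matching of size $\tau$ together with isolated vertices. We use random queries, as in [2]. Put each point in a query with probability $p=1/(4\sqrt\tau)$. Two distinct copies are separated with probability at least $p^2(1-2p-\tau p^2)=\Omega(1/\tau)$. There are at most $n^{4\tau}$ pairs of copies, so $O(\tau^2\log n)$ queries suffice.

In the remaining cases, sample $G(n,p)$, and let $G_k$ be obtained by keeping only the edges among its first $k$ vertices. As $k$ increases by one, $\alpha(G_k)$ stays the same or drops by one. Choose $p$ and a range of $k$ as follows:

- if $\alpha\le n/2$, let $p=4\log n/\min\{\alpha,\sqrt n\}$ and $\tau\le k\le n$;
- if $\alpha>n/2$, let $p=\tau^{-1/2}$ and $\tau\le k\le2\tau$.

At $k=\tau$ we have $\alpha(G_k)>\alpha$. At the other end of the range, a first moment estimate gives $\alpha(G_k)\le\alpha$ almost surely. So some $k$ in the range has $\alpha(G_k)=\alpha$. Almost surely $G_\tau$ contains an induced path on four vertices, and then none of these graphs is exceptional. By a union bound, almost surely they all satisfy the conclusion of Proposition 3.3. For the chosen $p$, that conclusion gives $q(G_k)=O(\Phi(n,\alpha)\log^2n)$. □

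## 5 Concluding Remarks

- The problem from [2] of characterizing all graphs with $q(G)=\Theta(n^2)$ remains open for graphs with $o(n^2)$ edges. Proposition 3.2 shows that local sparseness combined with strong asymmetry can give a polynomial saving, even for graphs with a matching of linear size. A characterization has to account for this.
- We have not tried to optimize the exponent 120. It would be interesting to find the exact order of $q(G(n,p))$, and the exact range of $p$ in which it is quadratic.
- The queries in Proposition 3.2 are random, and the proof gives no efficient way to recover the hidden copy from the answers. We do not know whether $n^{7/4+o(1)}$ explicit queries with polynomial time decoding suffice for $G(n,n^{-1/2})$.

## References

[1] H. Abasi and N. H. Bshouty, On Learning Graphs with Edge-Detecting Queries, Proc. ALT 2019. Also: arXiv:1803.10639.

[2] N. Alon and V. Asodi, Learning a Hidden Subgraph, *SIAM J. Discrete Math.* 18 (2005), 697–712.

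[3] N. Alon, R. Beigel, S. Kasif, S. Rudich and B. Sudakov, Learning a Hidden Matching, *SIAM J. Computing* 33 (2004), 487–501.

[4] D. Angluin and J. Chen, Learning a Hidden Graph Using $O(\log n)$ Queries per Edge, *J. Comput. System Sci.* 74 (2008), 546–556.

[5] V. Grebinski and G. Kucherov, Reconstructing a Hamiltonian Cycle by Querying the Graph: Application to DNA Physical Mapping, *Discrete Applied Math.* 88 (1998), 147–165.

[6] S. Janson, T. Łuczak and A. Ruciński, **Random Graphs**, Wiley, New York, 2000.

[7] H. Kameli, Non-adaptive Group Testing on Graphs, arXiv:1511.09196.

[8] J. H. Kim, B. Sudakov and V. H. Vu, On the Asymmetry of Random Regular Graphs and Random Graphs, *Random Structures and Algorithms* 21 (2002), 216–224.

[9] Z. Li, M. Fresacher and J. Scarlett, Learning Erdős–Rényi Random Graphs via Edge Detecting Queries, Proc. NeurIPS 2019. Also: arXiv:1905.03410.
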